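# Minimum Distance Summaries Invent an Outlier Half of the Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum distance summaries (MDS) robustify a pretrained posterior estimator by querying it at the summary whose conditional data distribution best matches the observations. We ask whether this is safe when the summary contains a coordinate that the posterior does not need. We show that it is not, even for clean normal data, exact conditional distributions and exact optimization. If the summary consists of the mean, variance and skewness, then with probability tending to one half MDS selects the summary of a dataset containing a single outlier of order $\sqrt N$. The adapted variance converges in law to the true variance times $1+Bc_\ell/Z^2$, where $B$ is a fair coin, $Z$ is an independent standard normal, and $c_\ell$ is an explicit function of the kernel bandwidth. The posterior is therefore inconsistent. We also show that one real outlier traps local search on such summaries, and that adding the kurtosis removes robustness at every fixed level of Huber contamination.

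## 1 Introduction

Simulation-based inference usually compresses a dataset to a few summary statistics before estimating a posterior. Sufficient statistics are rarely known, so it is common to include more summaries than parameters. For an exact posterior this costs nothing, since appending coordinates to a sufficient statistic leaves the posterior unchanged.

Khoo, Prangle, Liu and Beaumont (2026) proposed minimum distance summaries to protect a frozen posterior estimator against contamination. A *decoder* gives the distribution of one observation conditional on the summary of its dataset. At test time, the summary is adjusted until the decoder matches the data in maximum mean discrepancy (MMD).

A redundant coordinate does not affect the posterior, but it does enlarge the family of decoders. In this work we determine its effect in a basic case: a normal sample whose mean and variance are supplemented by its skewness.

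We find that there are two ways to explain the slight asymmetry of a clean sample. One is a small skewness. The other is an enormous skewness, which forces one observation far from the rest and tilts the rest slightly. The two explanations fit equally well to first order, and a symmetric second-order term decides between them. The second explanation inflates the variance by a factor that does not tend to one.

The example satisfies the hypotheses of the consistency theorem of Khoo et al. (their Theorem 4.2). Their proof treats a decoder for a *fresh* observation, whereas their method defines and trains a decoder for an observation *within* the summarized dataset. Our result shows that the theorem does not extend to the latter.

## 2 Background

**Notation.** We write $P=\mathcal N(0,1)$, $\phi$ for its density, and $H_1=x$, $H_2=x^2-1$, $H_3=x^3-3x,\dots$ for the Hermite polynomials. Put $J=H_6+9H_4$, so that $H_3^2=J+18H_2+6$. The image of a measure $\nu$ under $x\mapsto\mu+\lambda x$ is $[\mu,\lambda]\nu$. Constants $c,C>0$ may change between occurrences.

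### 2.1 Minimum Distance Summaries

Fix the Gaussian kernel $k(x,y)=e^{-(x-y)^2/(2\ell^2)}$, with reproducing kernel Hilbert space $\mathcal H$ and mean embedding $\mathcal K\nu=\int k(x,\cdot)\,d\nu(x)$. Then $\mathrm{MMD}(\nu,\nu')=\|\mathcal K(\nu-\nu')\|_{\mathcal H}$ metrizes weak convergence of probability measures (Simon-Gabriel et al., 2023).

For a summary $S=f(x_{1:N})$, the decoder is $\mathbb P_{x|s}=\mathrm{Law}(x_1\mid S=s)$ under the prior predictive distribution. Given observations with empirical distribution $\hat{\mathbb P}_N$, MDS minimizes

$$\mathcal L_N(s)=\mathrm{MMD}^2(\mathbb P_{x|s},\hat{\mathbb P}_N)$$

and evaluates the posterior at the minimizer. To avoid assuming that a minimizer exists, we let $s_N^*$ be any measurable choice within a deterministic $o(N^{-3/2})$ of the infimum. The observed summary is denoted by $\tilde s$.

### 2.2 Decoders for Normal Samples

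Let the simulator be any family of nondegenerate univariate normal distributions, with any prior. Take $s=(m,\sigma^2,\gamma)$ to be the sample mean, variance and skewness, all with divisor $N$. Here $|\gamma|<(N-2)/\sqrt{N-1}$.

The standardized sample is independent of the parameter and of $(m,\sigma^2)$. It has the uniform law $U_N$ on the sphere $\{\sum\zeta_i=0,\ \sum\zeta_i^2=N\}$. Let $\Lambda_\gamma$ be $U_N$ conditioned on having skewness $\gamma$, and let $D_\gamma$ be its one-coordinate marginal. Then

$$\mathbb P_{x|s}=[m,\sigma]D_\gamma .$$

We use the version of $\Lambda_\gamma$ given by the coarea formula. The critical points of the skewness are the two-valued vectors, and they are nondegenerate. So for $N\ge5$ this is the unique weakly continuous version.

## 3 Methodology

Our approach is to describe every decoder that comes close to a normal law, including those at summaries the simulator almost never produces.

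### 3.1 The Two Branches

Let $\gamma_0$ be a large absolute constant, fixed in Lemma A.1. We introduce coordinates $(\mu,\lambda,a)$ on two regions of summary space.

On the **regular branch** ($b=0$), where $|\gamma|\le K/\sqrt N$ for an arbitrary fixed $K$, put $(\mu,\lambda,a)=(m,\sigma,\gamma/6)$.

On the **condensed branch** ($b=1$), where $|\gamma|\ge\gamma_0$, represent $s$ as the summary of $N-1$ points with mean $\mu$, standard deviation $\lambda$ and zero skewness, together with one point at $\mu+\lambda/(3a)$. This determines $(\mu,\lambda,a)$, and

$$m=\mu+\frac{\lambda}{3aN},\qquad \sigma^2=\lambda^2\Big(1-\frac1N\Big)\Big(1+\frac1{9a^2N}\Big).\tag{1}$$

**Proposition 3.1.** *Let $\delta=N^{-3/10}$ and $\eta=|a|+N^{-1/2}$. Uniformly on each branch, $\mathbb P_{x|s}=[\mu,\lambda]\nu$, where in total variation*

$$\nu=\Big(1+aH_3+\frac{a^2}2J-\frac{H_4}{4N}+\sum_{j=1}^3e_jH_j\Big)\phi+\frac{\Delta_b}N+O(\delta\eta^2).\tag{2}$$

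*Here $e_j=O(\delta\eta)$, $\Delta_0=-J\phi/12$, and $\Delta_1=\nu_\infty-\phi$ for a probability measure $\nu_\infty$ on $\{|x|\ge1/(6|a|)\}$.*

*Proof.* See Appendix A.3.

Thus when $a$ has order $N^{-1/2}$, two decoders agree to $o(N^{-1/2})$ although their variances differ by a quantity of order one.

### 3.2 The Barrier Between the Branches

**Proposition 3.2.** *For large $N$ and all summaries with $N^{-1/2}\le|\gamma|\le\gamma_0$,*

$$\mathrm{MMD}(\mathbb P_{x|s},P)\ge c\min(|\gamma|,N^{-1/3}).$$

*Proof.* See Appendix A.4.

## 4 Theory

We take the true distribution to be $P$. For $\mathcal N(m_0,\sigma_0^2)$, standardize the data and replace $\ell$ by $\ell/\sigma_0$.

### 4.1 Consistency

**Theorem 4.1.** *Let $x_1,\dots,x_N$ be independent draws from $P$. For every bandwidth $\ell>0$,*

$$\big(\sqrt N\,m_N^*,\ \sigma_N^{*2}\big)\ \Longrightarrow\ \Big(A_1+\frac{B}{3A_3},\ \ 1+\frac{B}{9A_3^2}\Big).$$

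*Here $B\sim\mathrm{Bernoulli}(1/2)$ is independent of the centred Gaussian vector $(A_1,A_3)$, and*

$$c_\ell:=\frac1{9\operatorname{Var}A_3}=\frac{4(1-\kappa^2)^{7/2}}{3(2+3\kappa^2)},\qquad \kappa=\frac1{2+\ell^2}.$$

*If the minimization is restricted to $|\gamma|\le1$, the same limit holds with $B=0$.*

*Proof.* See Appendix A.5.

**Proof Sketch.** By Proposition 3.2, the minimizer lies on one of the two branches. By Proposition 3.1, both branches lead to the same least squares problem, whose solution has $a\approx A_3/\sqrt N$. The two minima differ by $N^{-3/2}$ times an asymptotically centred Gaussian variable. When the condensed branch wins, (1) gives the stated errors.

### 4.2 Robustness

In practice, MDS is computed by descent from $\tilde s$, possibly only after a misspecification test rejects. On clean data, the barrier keeps a continuous descent on the regular branch. One outlier moves the starting point to the other side.

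Let $\mathcal C_N$ be the connected component of $\{\mathcal L_N\le2\mathcal L_N(\tilde s)\}$ that contains $\tilde s$. It contains every continuous descent path from $\tilde s$.

**Theorem 4.2.** *Replace one observation by $y_N$, where $|y_N|/N^{1/3}\to\infty$. Let $\check s_N\in\mathcal C_N$ satisfy $\mathcal L_N(\check s_N)=O_p(1/N)$. Then*

$$\lim_{c\downarrow0}\ \liminf_{N\to\infty}\ \Pr(\check\sigma_N^2>1+c)=1.$$

*If $\liminf|y_N|/\sqrt N>0$, the condition on $\mathcal L_N$ holds throughout $\mathcal C_N$. If $y_N=o(\sqrt N)$, such points $\check s_N$ exist with probability tending to one.*

*Proof.* See Appendix A.6.

When $y_N=o(\sqrt N)$ the observed variance is consistent, so it is the adaptation that causes the failure.

With one more moment, the failure no longer depends on a near tie or on the optimizer. In the next result the summary consists of the first $d\ge4$ sample moments. The decoder may be any version having the mean and variance prescribed by $s$.

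**Theorem 4.3.** *Let the observations be independent draws from $(1-\varepsilon)P+\varepsilon\mathcal N(y,1)$, with $0<\varepsilon\le1/2$. Put $k_0=\ell/\sqrt{1+\ell^2}$. For fixed $N>d$,*

$$\liminf_{y\to\infty}\ \Pr\Big(\text{every } s \text{ with } \mathcal L_N(s)\le\mathcal L_N(\tilde s)\text{ has }\sigma^2\ge\frac{k_0\varepsilon y^2}{48}\Big)\ \ge\ 1-\frac{16}{k_0^2\varepsilon^2N}.$$

*Proof.* See Appendix A.7.

Hence order $\sqrt N$ outliers suffice to make the adapted variance arbitrarily large.

## 5 Related Works

Minimum MMD estimators are consistent and robust under general conditions (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). In Theorem 4.1 the fitted *distribution* does converge in MMD at rate $N^{-1/2}$, but the summary indexing it does not converge to the truth. The robustness theorem of Khoo et al. (2026) concerns infinitesimal contamination and does not conflict with Theorems 4.2 and 4.3. Bharti et al. (2026) obtain robust amortized inference by a generalized Bayesian method, to which our results do not apply.

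The regular branch is a classical conditional limit of the kind studied by Diaconis and Freedman (1988). Condensation of an excess moment onto one coordinate is also known (Chatterjee, 2017; Nam, 2020). Those works identify the weak limit of the marginal. Gradenigo et al. (2021) and Smith (2025) compute subleading corrections for related conditioned sums. In particular, Gradenigo et al. find a small negative temperature in the condensed phase, which is the analogue of our tilt $a$. Theorem 4.1 requires the marginal to precision $o(1/N)$, together with bounds that are uniform over all skewness values.

Our proofs borrow three ideas. Splitting off one observation underlies Geary's (1947) recursion for the sample skewness. The divergence identity in Appendix A.4 follows Rugh (1997). The double-well densities in Appendix A.7 are familiar from maximum entropy moment problems (Junk, 1998).

## 6 Examples

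**Gaussian scale model.** Let $\mathbb P_\theta=\mathcal N(0,\theta)$ with prior $\mathrm{IG}(a_0,b_0)$. The summary is sufficient, and the posterior at $s$ is $\mathrm{IG}(a_0+N/2,\ b_0+N(m^2+\sigma^2)/2)$.

The hypotheses of Theorem 4.2 of Khoo et al. hold. The posterior at $\tilde s$ is consistent, and the generator $\sqrt\theta\,u$ is continuous in $\theta$. If scale mixtures converge weakly to $\mathcal N(0,\theta_0)$, then the Laplace transforms of the mixing measures converge to that of $\delta_{\theta_0}$, which gives their identifiability condition.

Nevertheless, by Theorem 4.1, the MDS posterior converges in distribution to a point mass at $\theta_0(1+Bc_\ell/Z^2)$. Since $0.177<c_\ell<2/3$, the variance is at least doubled with limiting probability between $0.16$ and $0.30$, whatever the bandwidth.

**Gaussian location model.** For $\mathcal N(\theta,1)$ with a normal prior, the MDS posterior is consistent. However, the error of its mean, measured in posterior standard deviations, converges to $A_1+B/(3A_3)$. This limit has no finite first moment.

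## 7 Conclusion

Appending an ancillary statistic to a sufficient summary can make MDS inconsistent. For the skewness we obtained the exact limit law, and showed that restricting the search region restores consistency.

**Limitations.** The results concern the exact decoder and kernel. The harmful summaries are extremely rare under the simulator, so a trained network need not reproduce the exact decoder there. We make no claim about any particular network and report no simulations.

**Future Works.** It remains to find the clean-data limit for four or more moments, and to characterize the summaries for which unrestricted MDS is consistent.

## A Proofs

In A.1–A.6, $N$ is large, $n=N-1$ and $\delta=N^{-3/10}$. By reflection it suffices to study $\Lambda_\gamma$ for $\gamma\ge0$. A quantity is *negligible* if it is at most $e^{-N^c}$. We write $\langle h\rangle_\xi$ for the average of $h$ over the coordinates of $\xi$, and put

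$$\chi_g(x)=x^2-gx-1 .$$

### A.1 Preliminaries

**Estimates on the sphere.** Under $U_n$, the explicit beta-type density of any fixed number $j$ of coordinates is at most $C_je^{-|x|^2/4}$. Also, if $h$ is $n^2$-Lipschitz on $[-2\sqrt n,2\sqrt n]$, then

$$\mathbb E_{U_n}e^{n\langle h\rangle_\xi}\le N^C\,(Pe^h)^n.\tag{3}$$

To see this, realize $\xi$ by standardizing a sample $X$ from $P$. The event that the mean and standard deviation of $X$ are within $n^{-4}$ of $(0,1)$ is independent of $\xi$ and has probability at least $N^{-C}$. On this event, $\sum|h(X_i)-h(\xi_i)|\le1$.

For $L\ge1$, let $h_L(x)=\min(x^2,x^3/L)$. We have $h_L\le x^3/L$, $|h_L|\le|x|^3/L$, and $e^u\le1+u+u^2e^{u_+}$. Hence, for fixed $0<\beta<1+\beta'$,

$$Pe^{(\beta h_L-\beta'x^2)/2}\le(1+\beta')^{-1/2}e^{C/L^2}.$$

Apply (3) with $(\beta,\beta')=(0.99,0)$ and $(1.9,1)$, using $\langle x^2\rangle_\xi=1$:

$$\mathbb E_{U_n}e^{0.495\,n\langle h_L\rangle}\le N^Ce^{Cn/L^2},\qquad \mathbb E_{U_n}e^{0.95\,n\langle h_L\rangle}\le N^Ce^{Cn/L^2}(e/2)^{n/2}.\tag{4}$$

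**Splitting off the largest coordinate.** Write

$$\zeta=\big(\sqrt n\,t,\ -t/\sqrt n+\rho\xi\big),\qquad \rho^2=\frac Nn(1-t^2),\qquad Y=\frac{\sqrt N\,t}{\sqrt{1-t^2}} .$$

Under $U_N$, the vector $\xi\sim U_n$ is independent of $t$, whose density is proportional to $(1-t^2)^{(N-4)/2}$. The vector $\zeta$ is an increasing affine image of $(Y,\xi)$. If $g$ is the skewness of $\xi$, expanding $\sum\zeta_i^3$ gives

$$\sqrt n\,\gamma=(N+1)t^3-3t+\sqrt N\,g\,(1-t^2)^{3/2}.\tag{5}$$

The $t$-derivative of the right side is $3(1-t^2)\chi_g(Y)$. It is positive when $Y>\max\xi_i$, because

$$\chi_g(Y)/Y=\big\langle(Y-x)(x+1/Y)^2\big\rangle_\xi .\tag{6}$$

So (5) has at most one root with $Y\ge\max\xi_i$, which we call the *solution*. Under $\Lambda_\gamma$, given that $\zeta_1$ is the largest coordinate, $\xi$ has $U_n$-density proportional to

$$w(\xi)=(1-t^2)^{(N-6)/2}/\chi_g(Y),$$

evaluated at the solution. We set $w=0$ if there is none.

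Let $\Xi=\sup_{Y\ge\max\xi_i}Y/\chi_g(Y)$. If three coordinates of $\xi$ are pairwise at least $r$ apart, one of them is at least $r/2$ from both $Y$ and $-1/Y$. Then (6) gives $\Xi\le8n/r^3$. The probability that $j$ fixed disjoint triples all fail this separation is at most $C_jr^j$. Therefore

$$\|\Xi\|_{L^q(U_n)}\le C_qN\quad\text{for every fixed }q<\infty.\tag{7}$$

### A.2 Single Outlier Lemma

Let $t_0,\rho_0,Y_0$ correspond to the positive root of (5) with $g=0$. On the condensed branch, $a=1/(3Y_0)$.

**Lemma A.1.** *There is an absolute constant $\gamma_0$ such that the following hold uniformly in $\gamma\ge\gamma_0$.*

*(a) If $|g|\le2\delta$, any solution satisfies*

$$Y/Y_0=1+O(\delta),\qquad\rho/\rho_0=1+O(\delta/Y_0),\qquad|t-t_0|/\sqrt n=O(\rho_0\delta/Y_0^2).$$

*A solution exists if also $\max|\xi_i|\le3N^{1/5}$.*

*(b) Under $\Lambda_\gamma$, given that $\zeta_1$ is largest, $|g|\le\delta$ and $\max|\xi_i|\le N^{1/5}$ except with negligible probability.*

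*Proof.* Take $\gamma_0\ge200$.

**Part 1.** We prove (a). By (5), $t_0\ge N^{-1/6}$ and $Y_0\ge N^{1/3}$. Likewise $Y\ge N^{1/3}$ whenever $g\le\gamma_0/2$. Since $Y\ge\max\xi_i\ge g$, we always have $Y\ge\gamma_0/2$.

Subtracting the two instances of (5) gives

$$(t_0-t)\big[(N+1)(t_0^2+t_0t+t^2)-3\big]=\sqrt Ng(1-t^2)^{3/2}=N\frac gY\,t(1-t^2).$$

The bracket is at least $0.99N(t_0^2+t_0t+t^2)$. Hence $t_0-t$ has the sign of $g$, and

$$|t-t_0|\le\frac{2|g|(1-t^2)^{3/2}}{\sqrt N\,t_0^2}\le2|g|t_0,\qquad|t^2-t_0^2|\le\frac{2|g|}Y(1-t^2).$$

These imply the estimates in (a). For existence, the right side of (5) is $o(\sqrt N)$ at $Y=\max\xi_i$, and equals $N-2>\sqrt n\gamma$ at $t=1$.

**Part 2.** We compare $w$ with $w_0=(1-t_0^2)^{(N-6)/2}/Y_0^2$. On $\{0\le g\le\delta,\ \max|\xi_i|\le N^{1/5}\}$ we have $w\ge w_0$. This event has $U_n$-probability tending to $1/2$. So it suffices to show that $w/w_0$ has negligible integral over the exceptional event in (b).

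If $g<0$, then $w\le2w_0$. By symmetry and (4) with $L=\sqrt n$, the event $\{g<-\delta\}$ is negligible.

If $g\ge0$, then $t_0^2+t_0t+t^2\ge\frac32t(t_0+t)$. The identity in Part 1 then gives

$$1-t_0^2\ge(1-t^2)(1-0.7g/Y).$$

In particular $N+Y_0^2\le4(N+Y^2)$, so $Y_0^2\le4NY^2$. Put $L=\lceil\min(Y,\sqrt n)\rceil$ and $u=g/L$. Since $L\ge\max\xi_i$, we have $u=\langle h_L\rangle_\xi\in[0,1]$. Also $g/Y\le1.01u$. Thus

$$\frac w{w_0}\le4N\,(1-0.75u)^{-n/2}\,\frac{Y^2}{\chi_g(Y)}.$$

The last factor is at most $3$ if $u\le1/2$. It is always at most $4+2\sqrt n\,\Xi$, because $g/Y>1/2$ forces $Y<2\sqrt n$.

**Part 3.** We integrate over $\{g>\delta\}$, separately for each of the at most $N$ values of $L$.

On $\{u\le1/2\}$ we have $(1-0.75u)^{-n/2}\le e^{0.475nu}$. Moreover $g>g_L$, where $g_L=\delta$ if $L\ge N^{1/3}$ and $g_L=\gamma_0/2$ otherwise. By (4), the contribution is at most

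$$N^C\exp\big(Cn/L^2-0.02\,ng_L/L\big).$$

We have $Lg_L\ge\min(N^{1/30},\gamma_0^2/4)$ and $ng_L/L\ge cN^{1/5}$. So this is negligible once $\gamma_0$ is large.

For $u\in[1/2,1]$, log-convexity and evaluation at the endpoints give

$$(1-0.75u)^{-1}e^{-1.9u}(e/2)\le0.85.$$

By (4), the integral of $(1-0.75u)^{-n/2}$ over $\{u>1/2\}$ is then at most $e^{-cn}$ once $\gamma_0$ is large. The integrand is at most $2^n$, so its $p$-th power also has exponentially small integral for some $p>1$. Hölder's inequality and (7) absorb the factor $\Xi$.

Finally, on $\{|g|\le\delta\}$, part (a) gives $w/w_0\le Ce^{CN\delta/Y_0}\le Ce^{CN^{11/30}}$. Since $U_n(\max|\xi_i|>N^{1/5})\le e^{-cN^{12/30}}$, this proves (b). ∎

### A.3 Proof of Proposition 3.1

**Part 1: the regular branch.** Let $h=(H_1,H_2/\sqrt2,H_3/\sqrt6)$. For independent $X_i\sim P$, let $q_n$ be the density of $n^{-1/2}\sum_{i\le n}h(X_i)$.

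We use the local Edgeworth theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.2). For standardized summands with five moments and characteristic function in some $L^p$, $p<\infty$, it states that $q_n$ is continuous for large $n$ and that, uniformly,

$$q_n=\phi^{\otimes3}\cdot(1+n^{-1/2}p_1+n^{-1}p_2)+O(n^{-3/2})$$

for fixed polynomials $p_1,p_2$. It applies here because, by van der Corput's lemma, the characteristic function of $h(X_1)$ is $O(|\omega|^{-1/3})$.

Put $\mathbf t=(0,0,\gamma\sqrt{N/6})$, which is bounded. By Bayes' formula and continuity in the summary, $D_\gamma$ has density

$$\phi(z)\Big(\frac Nn\Big)^{3/2}\,\frac{q_n\big((\sqrt N\mathbf t-h(z))/\sqrt n\big)}{q_N(\mathbf t)} .$$

The factor multiplying $\phi$ is bounded. For $|z|\le\log N$, Taylor expansion shows that it equals

$$1+aH_3+\frac{a^2}2H_3^2-\frac{|h|^2}{2N}+\frac{p(z)}N+O\big(N^{-3/2}(1+|z|)^9\big),$$

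where $p$ has degree at most three and bounded coefficients. Modulo such polynomials, $H_3^2\equiv J$ and $|h|^2\equiv H_4/2+J/6$. The constant Hermite coefficient is fixed by the total mass. This gives (2) with $b=0$.

**Part 2: an exact density on the condensed branch.** Condition on $y=\zeta_1$ being largest, and let $z=\zeta_2$. Write the other $n'=N-2$ coordinates as $\bar z+\rho\xi'$, where $\xi'$ is standardized and has skewness $g'$. For the rest of A.3, $\rho$ refers to this decomposition, and

$$Y=(y-\bar z)/\rho,\qquad Z=(z-\bar z)/\rho,\qquad\chi=\chi_{g'} .$$

Adding or deleting a point of size $O(N^{1/5})$ changes the first three moments by $O(N^{-2/5})=o(\delta)$. By Lemma A.1(b) we may therefore restrict to

$$|g'|\le1.5\delta,\qquad\max|\xi'_i|\le2N^{1/5},\qquad|Z|\le2N^{1/5}.$$

By Lemma A.1(a), each such pair $(\xi',Z)$ corresponds to exactly one point of the level set with $\zeta_1$ largest, and $Y=Y_0(1+O(\delta))$ there. For fixed $\xi'$, these points form a smooth arc.

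Under $U_N$, the pair $(y,z)$ is independent of $\xi'$ and has density proportional to $\rho^{N-5}$. We also have

$$n'\bar z=-y-z,\qquad n'\rho^2=N-y^2-z^2-n'\bar z^2,$$

$$N\gamma=y^3+z^3+n'(\bar z^3+3\bar z\rho^2+\rho^3g').$$

Differentiating gives $N\,d\gamma=3\rho^2(\chi(Y)\,dy+\chi(Z)\,dz)$. Put $\Gamma=\chi(Z)/\chi(Y)$ and $V=Z-Y\Gamma$. Along the arc $dy=-\Gamma\,dz$, and so

$$\frac{d\rho}{dz}=-\frac V{n'},\qquad\rho\frac{dZ}{dz}=1+\frac{1-\Gamma+ZV}{n'},\qquad\rho\frac{dY}{dz}=-\Gamma+\frac{1-\Gamma+YV}{n'} .\tag{8}$$

Here $\Gamma=O((1+Z^2)/Y_0^2)=o(1)$ and $V=Z+O((1+Z^2)/Y_0)$. In particular $z$ is monotone along the arc. Its conditional density given $\xi'$ is proportional to

$$\rho^{N-7}/\chi(Y).\tag{9}$$

**Part 3: expansion.** Let $(\bar z_1,\rho_1,Y_1)$ be the values at $Z=0$, and put $v=(z-\bar z_1)/\rho_1$. Write $\mathcal R$ for any term bounded by $C\delta\eta^2(1+|v|)^C$, and note that $\eta=O(\delta)$.

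By (8), $\rho/\rho_1$ and $dZ/dv$ tend to one uniformly on the arc. Integrating (8) then gives

$$\frac\rho{\rho_1}=1-\frac{v^2}{2N}+\mathcal R,\qquad Z=v+\frac vN+\frac{v^3}{2N}+\mathcal R,$$

$$\frac{d\log Y}{dv}=\frac vN+\mathcal R,\qquad Y\Gamma=\frac{\chi(v)}{Y_1}+\mathcal R .$$

The logarithmic derivative of (9) in $v$ is therefore

$$-\frac{N-7}{N-2}\,\frac{\rho_1}\rho V-\frac{d\log\chi(Y)}{dv}=-v+\frac{v^2-g'v-1}{Y_1}+\frac{2v-v^3}N+\mathcal R .$$

So the density of $v$ is proportional to

$$\phi(v)\exp\Big(\frac{H_3}{3Y_1}-\frac{H_4}{4N}+\beta H_2+\mathcal R\Big),\qquad\beta=O(\delta\eta).$$

By (8), the exact logarithmic derivative is also $-v+o(1)(1+|v|)$ uniformly. The exponent above is thus $o(1)(1+v^2)$, and we may expand the exponential in $L^1(\phi)$. Since $1/(3Y_1)=a+O(\delta\eta)$, normalizing gives the first term of (2), with error $O(\delta\eta^2)$.

At $Z=0$, the $N-1$ smaller coordinates have mean $\bar z_1$ and standard deviation $\rho_1\sqrt{n'/n}$. By Lemma A.1(a), the affine map from $v$ to $(z+t_0/\sqrt n)/\rho_0$ is within $O(\delta\eta)$ of the identity. It changes $e_1,e_2$ by $O(\delta\eta)$ and the remainder by $O(\delta\eta^2)$. Averaging over $\xi'$ preserves the form of the expansion.

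Finally, a given coordinate is the largest with probability $1/N$. In the same units it then lies at $Y_0(1+o(1))$, except with negligible probability. This contributes $\Delta_1/N$. ∎

### A.4 Proof of Proposition 3.2

Let $N^{-1/2}\le\gamma\le\gamma_0$. Write $\chi=\chi_\gamma$, and let unlabelled averages be over $\zeta$. Put

$$W=\langle\chi^2\rangle=\langle x^4\rangle-\gamma^2-1.$$

**Part 1: concentration.** We use the decomposition of A.1. The event $\{-1\le g\le0,\ \max\xi_i\le\log N\}$ has $U_n$-probability tending to $1/2$. On it, the right side of (5) is at most $o(1)$ at $Y=\max\xi_i$, so a solution exists. This solution has $t\le CN^{-1/6}$. Hence $\mathbb E_{U_n}w\ge e^{-CN^{2/3}}$.

Since $\max\xi_i\ge n^{-1/2}$, we always have $w\le\sqrt n\,\Xi\,(1-t^2)^{(N-6)/2}$. For fixed bounded Lipschitz $h$, inequality (3) and Hoeffding's lemma give

$$U_n\big(|\langle h\rangle_\xi-Ph|>N^{-1/10}\big)\le e^{-cN^{4/5}}.$$

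By (7) and Cauchy–Schwarz, both this event and $\{t>N^{-1/10}\}$ are negligible under $\Lambda_\gamma$. Outside them, $\langle h\rangle=Ph+O(N^{-1/10})$. In particular $D_\gamma\to P$ weakly.

Let $\psi_\beta(x)=e^{-x^2/(2\beta^2)}$ for $\beta\in\{\ell,2\ell\}$. Apply the above to $x^j\psi_\beta$ and to compactly supported truncations of $x^j$, for $j\le4$. Since $P\chi^2\ge2$, we obtain an event $\mathcal G$, with negligible complement, on which

$$W\ge1,\qquad\langle\psi_\beta\chi\rangle=P(\psi_\beta H_2)+o(1).$$

**Part 2: a divergence identity.** For smooth $\psi$, let $r$ be the residual function from least squares regression of $\psi$ on $1,x,x^2$ at the points $\zeta_i$. The vector field $\mathbf X=(r(\zeta_i))_i$ on $\mathbb R^N$ preserves the first three power sums. On our level set, $1,x,\chi$ are orthogonal, so

$$r=\psi-\langle\psi\rangle-\langle x\psi\rangle x-\frac{\langle\psi\chi\rangle}W\chi .$$

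Let $\Omega=1+x^2+\chi^2/W$. Differentiating the normal equations shows that $\partial_i\mathbf X_i$ is the value at $\zeta_i$ of $r'-(\Omega r'+\Omega'r/2)/N$. Therefore

$$\frac{\operatorname{div}\mathbf X}N=\langle\psi'-x\psi\rangle+\gamma\frac{\langle\psi\chi\rangle}W-\frac{\langle\Omega r'+\Omega'r/2\rangle}N .\tag{10}$$

Let $\vartheta$ be smooth, with $\vartheta=0$ on $[0,1/2]$ and $\vartheta=1$ on $[1,\infty)$. The law $\Lambda_\gamma$ is Lebesgue measure conditioned on the three power sums, so integration by parts gives $\mathbb E\operatorname{div}(\vartheta(W)\mathbf X)=0$. For $\psi=x^3$ or $\psi=\psi_\beta$, the integrand is bounded by $N^C$. Hence the expectation of (10) over $\mathcal G$ is negligible.

On $\mathcal G$ we have $\langle\Omega\rangle=3$, $\langle(1+|x|)|\Omega'|\rangle\le C$, and $M:=\max|\zeta_i|\le C(NW)^{1/4}$. The last term of (10) is thus bounded by

$$\frac CN\max_i\Big(|r'(\zeta_i)|+\frac{|r(\zeta_i)|}{1+|\zeta_i|}\Big).$$

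For $\psi=x^3$, we have $|\langle\psi\chi\rangle|/W\le CM$, and this bound is at most $CM^2/N\le C$. So $\bar W=\mathbb E[W;\mathcal G]$ satisfies $\bar W\le C+C\gamma(N\bar W)^{1/4}$. It follows that $\bar W\le C(1+\gamma^{4/3}N^{1/3})$. By Cauchy–Schwarz,

$$\tau:=\gamma\,\mathbb E[1/W;\mathcal G]\ge c\min(\gamma,N^{-1/3}).$$

For $\psi=\psi_\beta$, the bound is at most $C(1+M/W)/N=O(N^{-3/4})=o(\tau)$. With $F_\beta=x\psi_\beta-\psi_\beta'$, we obtain

$$D_\gamma F_\beta=\tau\,\big(P(\psi_\beta H_2)+o(1)\big).\tag{11}$$

**Part 3: no affine map removes the tilt.** Suppose that $\mathrm{MMD}(\mathbb P_{x|s},P)=o(\tau)$ along a subsequence. By convergence of types, $(m,\sigma)\to(0,1)$.

The squared norm of $F\in\mathcal H$ is proportional to $\int|\hat F(\omega)|^2e^{\ell^2\omega^2/2}d\omega$. So $F_\beta((\cdot-m)/\sigma)$ has bounded norm for both values of $\beta$. Since $F_\beta$ is odd and $PF_\beta'=P\psi_\beta$,

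$$D_\gamma F_\beta=P\big[F_\beta((\cdot-m)/\sigma)\big]+o(\tau)=-m\,(P\psi_\beta+o(1))+o(\tau).$$

Comparison with (11) gives

$$\frac m\tau\to-\frac{P(\psi_\beta H_2)}{P\psi_\beta}=\frac1{1+\beta^2}$$

for both $\beta=\ell$ and $\beta=2\ell$. This is a contradiction. ∎

### A.5 Proof of Theorem 4.1

Define $T:\mathbb R^3\to\mathcal H$ by $T\alpha=\mathcal K(\sum_j\alpha_jH_j\phi)$. The embedding $\mathcal K$ is injective on finite signed measures, so $T$ is injective.

**Part 1: localization.** On either branch, the law $\nu$ in (2) tends to $P$. So $\mathrm{MMD}(\mathbb P_{x|s},P)\to0$ if and only if $(\mu,\lambda)\to(0,1)$. In that case

$$\mathcal K(\mathbb P_{x|s}-P)=T(\mu,\lambda-1,a)+o(|\mu|+|\lambda-1|+\eta).\tag{12}$$

Combining this with Proposition 3.2, any sequence with $\mathrm{MMD}(\mathbb P_{x|s},P)=O(N^{-1/2})$ eventually lies on the two branches, and has bounded

$$\alpha:=\sqrt N(\mu,\lambda-1,a).$$

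For bounded $\alpha$, expand the affine image of (2) to second order:

$$\sqrt N\,\mathcal K(\mathbb P_{x|s}-P)=T\alpha'+N^{-1/2}\big(Q(\alpha)+\mathcal K\Delta_b\big)+o(N^{-1/2}).\tag{13}$$

Here $\alpha'=\alpha+O(\delta)$, and $Q$ is an $\mathcal H$-valued quadratic polynomial that depends on neither $b$ nor $N$. In $\Delta_1$ we have replaced $\nu_\infty$ by its affine image, which is supported on $\{|x|\ge c\sqrt N\}$.

**Part 2: comparing the branches.** The objective depends on the data only through $G_N=\sqrt N\mathcal K(\hat{\mathbb P}_N-P)$. By the Hilbert space central limit theorem, $G_N\Rightarrow G$, where $G$ is centred Gaussian with

$$\operatorname{Cov}(\langle G,h\rangle_{\mathcal H},\langle G,h'\rangle_{\mathcal H})=\operatorname{Cov}_P(h,h').$$

By Skorokhod representation we may assume that $G_N\to G$ almost surely. Write $G_N=T\hat\alpha_N+R_N$ and $G=TA+R$, with $R_N$ and $R$ orthogonal to the range of $T$. Part 4 shows that $A_3\ne0$ almost surely. So the choice $\alpha=\hat\alpha_N$ is eventually available on both branches.

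By (13), for bounded $\alpha$,

$$N\mathcal L_N(s)=\|R_N\|^2+\|T(\hat\alpha_N-\alpha')\|^2-\frac2{\sqrt N}\big\langle G_N-T\alpha',\,Q(\alpha)+\mathcal K\Delta_b\big\rangle_{\mathcal H}+o(N^{-1/2}).$$

The choice $\alpha=\hat\alpha_N$ shows that $\mathcal L_N(s_N^*)=O(1/N)$, so Part 1 applies to $s_N^*$. The display then forces its coordinates $\alpha_N^*$ to converge to $A$.

Functions in $\mathcal H$ vanish at infinity, so $\int R\,d\nu_\infty\to0$. Put $d_0=-\mathcal K(J\phi)/12$ and $d_1=-\mathcal K\phi$. For any sequence on branch $b$ with $\alpha\to A$,

$$\sqrt N\big(N\mathcal L_N(s)-\|R_N\|^2\big)\ge-2\langle R,Q(A)+d_b\rangle_{\mathcal H}+o(1).$$

Equality holds at $\alpha=\hat\alpha_N$, because $\sqrt N\delta^2\to0$. Let

$$\Theta=\langle R,d_1-d_0\rangle_{\mathcal H}.$$

Since the optimization error is $o(N^{-3/2})$, the summary $s_N^*$ is eventually condensed if $\Theta>0$ and eventually regular if $\Theta<0$. Equation (1) now gives the stated limit with $B=\mathbf 1\{\Theta>0\}$.

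By (5), condensed summaries with bounded $\alpha$ have $|\gamma|\ge c\sqrt N$. The restriction $|\gamma|\le1$ excludes them, which proves the last assertion of the theorem.

**Part 3: the coin is fair and independent.** We have $\Theta=\langle G,h_*\rangle_{\mathcal H}$, where $h_*$ is the component of $\mathcal K((J/12-1)\phi)$ orthogonal to the range of $T$. By injectivity, $h_*\ne0$. It is continuous and vanishes at infinity, so $\operatorname{Var}_Ph_*>0$. Thus $\Theta$ is a nondegenerate centred Gaussian variable.

Reflection is an isometry of $\mathcal H$. Hence $h_*$ is even, while $A_1$ and $A_3$ are inner products of $G$ with odd functions. Even and odd functions are uncorrelated under $P$, so $\Theta$ is independent of $(A_1,A_3)$.

**Part 4: the constant.** The squared norm of $\mathcal K\nu$ is proportional to $\int|\hat\nu(\omega)|^2e^{-\ell^2\omega^2/2}d\omega$, and $H_j\phi$ has Fourier transform $(i\omega)^je^{-\omega^2/2}$. Hence $\hat\alpha_{N,1}\omega-\hat\alpha_{N,3}\omega^3$ is the least squares fit, under $\omega\sim\mathcal N(0,\kappa)$, to

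$$e^{\omega^2/2}N^{-1/2}\sum_i\sin(\omega x_i).$$

This process has covariance $\sinh(\omega\omega')$. Extracting the cubic coefficient with $H_3$ gives, for independent $X,X'\sim P$,

$$\operatorname{Var}A_3=\frac{\mathbb E[H_3(X)H_3(X')e^{\kappa XX'}]}{36\kappa^3}.$$

The numerator is $36$ times the coefficient of $u^3v^3$ in

$$\mathbb E\,e^{uX-u^2/2+vX'-v^2/2+\kappa XX'}=\frac1{\sqrt{1-\kappa^2}}\exp\Big(\frac{\kappa uv+\kappa^2(u^2+v^2)/2}{1-\kappa^2}\Big).$$

It therefore equals $\kappa^3(6+9\kappa^2)(1-\kappa^2)^{-7/2}$, which gives $c_\ell$. ∎

### A.6 Proof of Theorem 4.2

Assume that $y_N>0$. Replacing one point changes $G_N$ by $O(N^{-1/2})$.

In the decomposition of A.1, the observed data have $Y=y_N(1+o_p(1))$ and $g=O_p(N^{-1/2})$. By (5), their skewness tends to infinity in probability. By Lemma A.1(a), the coordinates of $\tilde s$ satisfy

$$a=\frac{1+o_p(1)}{3y_N},\qquad|\mu|+|\lambda-1|=O_p(N^{-1/2})+o_p(1/y_N).$$

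Equation (12) then gives

$$\mathcal L_N(\tilde s)=O_p(y_N^{-2}+N^{-1})=o_p(N^{-2/3}).$$

This is $O_p(1/N)$ if $\liminf y_N/\sqrt N>0$.

By Proposition 3.2, with probability tending to one, $\mathcal L_N\ge cN^{-2/3}$ on $\{\gamma=\gamma_0\}$. So $\mathcal C_N$ lies in the condensed branch. By Part 1 of A.5, the coordinates of $\check s_N$ satisfy $\sqrt Na=O_p(1)$ and $\lambda\to1$ in probability. Equation (1) gives the conclusion.

If $y_N=o(\sqrt N)$, join the coordinates of $\tilde s$ to $(0,1,N^{-1/2})$ by a segment. By (12), the objective along it is at most $(1+o_p(1))\mathcal L_N(\tilde s)$, and at its end the objective is $O_p(1/N)$. This proves existence. ∎

### A.7 Proof of Theorem 4.3

Let $Q_y$ have density proportional to

$$\exp\Big(-\frac{x^2(x-y)^2}{2y^2}+\frac xy\log\frac\varepsilon{1-\varepsilon}\Big).$$

Apply dominated convergence on each side of $y/2$, centring at $0$ and at $y$ respectively. It shows that the total variation distance between $Q_y$ and $(1-\varepsilon)P+\varepsilon\mathcal N(y,1)$ tends to zero. Since $N$ is fixed, we may take the data to be drawn from $Q_y$.

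The density of $Q_y^{\otimes N}$ is a positive function of the summary, as is the prior predictive density. The two laws therefore have the same conditional distribution given the summary. Hence

$$\mathcal K\mathbb P_{x|\tilde s}=\mathbb E[\mathcal K\hat{\mathbb P}_N\mid\tilde s]$$

also under $Q_y$. Conditional expectation minimizes mean squared error, so

$$\mathbb E\,\mathcal L_N(\tilde s)\le\mathbb E\,\mathrm{MMD}^2(\hat{\mathbb P}_N,Q_y)\le1/N.$$

Every $s$ with $\mathcal L_N(s)\le\mathcal L_N(\tilde s)$ satisfies

$$\mathrm{MMD}(\mathbb P_{x|s},Q_y)\le\mathcal L_N(\tilde s)^{1/2}+\mathrm{MMD}(\hat{\mathbb P}_N,Q_y).$$

The right side has second moment at most $4/N$. It is thus at most $k_0\varepsilon/2$ with probability at least $1-16/(k_0^2\varepsilon^2N)$.

The functions $k(0,\cdot)$ and $k(y,\cdot)$ have unit norm, and their $Q_y$-integrals tend to $(1-\varepsilon)k_0$ and $\varepsilon k_0$. So on this event, for large $y$, the decoder gives mass at least $k_0\varepsilon/3$ to each of $[-y/4,y/4]$ and $[3y/4,5y/4]$. One of these intervals is at distance at least $y/4$ from the decoder's mean. Hence $\sigma^2\ge k_0\varepsilon y^2/48$. ∎
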